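\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\St}{\mathcal P}
\newcommand{\Rm}{\mathfrak R_m}

\title{A Counting Proof of the Random Feature Bound\\ for Stein Variational Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein variational gradient descent (SVGD) approximates a distribution by a finite set of interacting particles. Liu and Wang showed that, with $m$ random features, its fixed points have kernelized Stein discrepancy $O(m^{-1/2}\log^{3/2}m)$. Their proof rests on a general theorem about learning with smooth losses, which in turn needs localization, chaining and covering number estimates. We give a self-contained proof of about one page that uses none of these tools. It counts a family of subsets of the sampled features in two ways, following Bourneuf, Charbit and Thomass\'e, and integrates the resulting tail bound. The proof also improves the rate to $O(m^{-1/2}\log m)$, with explicit constants. An example shows that a factor $\sqrt{\log m}$ is unavoidable.
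\end{abstract}

\section{Introduction}

A basic question about any particle method for approximate inference is how well finitely many particles can represent the target. For Stein variational gradient descent (SVGD) \citep{lw16}, one approach follows the particles along the dynamics \citep[e.g.,][]{sm22,bbk26}. Another, taken by \citet{lw18}, asks what the fixed point equation alone implies. They observed that this equation matches one vector of moments for each feature of the kernel. Their main quantitative theorem, the uniform bound in their Section~3.4, passes from these moments to the whole distribution: if particles $X^*$ match $m$ random features to accuracy $\epsilon/\sqrt m$, then with probability at least $1-\delta$ their kernelized Stein discrepancy from the target $p$ satisfies
\begin{equation}\label{old}
\D_k(\hat\mu_{X^*}\,\|\,p)\le \frac{C}{\sqrt m}\Big[\epsilon^2+\log^3m+\log(1/\delta)\Big]^{1/2}.
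\end{equation}

The moment matching is linear algebra, but the proof of \eqref{old} invokes Theorem~1 of \citet{sst10}, which has five ingredients. These are the localization theorem of \citet{bousquet02}, a version of Dudley's entropy integral, a smoothness argument that turns $L_\infty$ covers of a class into $L_2$ covers of its losses, a bound on $L_\infty$ covering numbers by the fat-shattering dimension \citep[see][]{abch97}, and an elementary comparison of that dimension with the Rademacher complexity. We know of no simpler proof of \eqref{old} in the literature.

\paragraph{Our Results}
We prove \eqref{old} keeping only the last of these ingredients. The fixed point condition bounds the error at \emph{every} sampled feature, so there is no need to treat it as a least squares problem. It is enough to ask, for each level $t$, how often a function that stays below $t$ on the sample can exceed $2t$. A double count answers this, and integrating over $t$ finishes the proof. We obtain the following.

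\emph{i}) The bound \eqref{old} holds with $\log^2m$ in place of $\log^3m$. Besides the inequalities of H\"older, Jensen and Markov, the proof uses only the Sauer--Shelah lemma, whose short proof we include.

\emph{ii}) The logarithmic term cannot be made $o(\log m)$, which partly answers a question of \citet{lw18}. A second example settles how the Rademacher complexity in their assumption has to be read. Neither example is needed for the proof of the bound.

The double count is due to \citet[proof of Theorem~6]{bct25}. They used it to extend the $\varepsilon$-net theorem of \citet{hw87} to the partial concept classes of \citet{ahhm21}, and our Lemma~\ref{lem:level} is a moment form of their result. \citet{ahmw26} recently combined that net theorem with covers and chaining to obtain additive uniform convergence bounds for real-valued classes. Our contribution is to show that the count, integrated over levels, gives the fast rate \eqref{old} directly.

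\section{Background}

We recall the setting of \citet{lw18}. We write $[m]=\{1,\dots,m\}$, use $\log$ for the natural logarithm, and let $\hat\mu_X$ be the empirical measure of particles $X=(x_1,\dots,x_n)$.

\paragraph{Stein Discrepancy}
Let $p$ be a positive differentiable density on $\X\subseteq\R^d$. Its Stein operator maps a scalar function $\phi$ to the vector $\St_x\phi=\phi\,\nabla_x\log p+\nabla_x\phi$, whose $j$-th coordinate is denoted by $\St_{x^j}\phi$. Stein's identity says that $\E_p[\St_x\phi]=0$ when boundary terms vanish. For a kernel $k(x,x')=\E_{w\sim p_w}[\phi(x,w)\phi(x',w)]$ with features indexed by $w\in\W$ \citep{rr07}, the kernelized Stein discrepancy \citep{llj16,csg16} is given by
\begin{equation}\label{ksd}
\D_k^2(\hat\mu_X\,\|\,p)=\sum_{j=1}^d\E_{w\sim p_w}\big[g_{X,j}(w)^2\big],
\qquad
g_{X,j}(w)=\frac1n\sum_{i=1}^n\St_{x^j}\phi(x_i,w).
\end{equation}
We take $\X$ to be Borel and $\St_x\phi(x,w)$ to be jointly measurable. Suprema over particles are then measurable once the underlying measures are completed.

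\paragraph{Rademacher Complexity}
For a class $\G$ of real functions on $\W$, let
\begin{equation}\label{rad}
\Rm(\G)=\sup_\nu\ \E\sup_{g\in\G}\Big|\frac1m\sum_{\ell=1}^m\sigma_\ell\, g(u_\ell)\Big|,
\end{equation}
where the $\sigma_\ell$ are uniform signs, the $u_\ell$ have law $\nu$, all are independent, and $\nu$ ranges over finitely supported distributions. \citet{lw18} leave the law of the $u_\ell$ unspecified. The theorem of \citet{sst10} that they apply takes the worst case over all $u_1,\dots,u_m$. That quantity is at least \eqref{rad}, so we assume no more than their proof does. Proposition~\ref{pro:lower} shows that \eqref{old} is false if the complexity is controlled only under $\nu=p_w$.

\paragraph{Shattering}
A family $\B$ of subsets of $[m]$ \emph{shatters} $I\subseteq[m]$ if every subset of $I$ equals $B\cap I$ for some $B\in\B$. The Sauer--Shelah lemma \citep{sauer72,shelah72} gives
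\begin{equation}\label{sauer}
|\B|\le(m+1)^V\quad\text{if every set shattered by $\B$ has size at most $V$.}
\end{equation}
See Appendix~\ref{app:sauer} for a proof.

\section{From Moment Matching to Stein Discrepancy}

Section~\ref{sec:fixed} recalls why fixed points match moments. Section~\ref{sec:level} gives the estimate at a single level, and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:lower} discusses how far the theorem could be strengthened. The proofs are in the Appendix.

\subsection{Fixed Point Condition}\label{sec:fixed}

SVGD with kernel $\sum_{\ell=1}^m\phi_\ell(x)\phi_\ell(x')$ moves the particle $x_i$ with velocity $\sum_\ell\E_{\hat\mu_X}[\St_x\phi_\ell]\,\phi_\ell(x_i)$. Let $G$ be the $d\times m$ matrix with columns $\E_{\hat\mu_X}[\St_x\phi_\ell]$, and let $\Phi=[\phi_\ell(x_i)]_{\ell,i}$. The fixed point equation reads $G\Phi=0$, and it forces $G=0$ when $\Phi$ has rank $m$. In that case $\hat\mu_X$ and $p$ give the same expectation to every $\St_x\phi_\ell$. For $p=\mathcal N(a,\Sigma)$ and the features $1,x^1,\dots,x^d$, the equation $G=0$ becomes $\E_{\hat\mu_X}[x-a]=0$ and $\E_{\hat\mu_X}[(x-a)x^\top]=\Sigma$, so the mean and covariance are exact.

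These are the exact matching results of \citet{lw18}. With random features $\phi_\ell=\phi(\cdot,w_\ell)$, the entries of $G$ are the values $g_{X,j}(w_\ell)$. The task is to bound \eqref{ksd} given that these values are small, where $X$ may depend on $w_1,\dots,w_m$ in any way.

\subsection{Bound at a Single Level}\label{sec:level}

Fix a class $\G$ and a level $t>0$. Call a set $B\subseteq[m]$ \emph{clean} if some $g\in\G$ satisfies
\begin{equation}\label{clean}
g(w_\ell)\ge2t\ \text{ for all }\ell\in B,
\qquad
g(w_\ell)\le t\ \text{ for all }\ell\notin B.
\end{equation}
The idea is as follows. Suppose that one can always find a function that is at most $t$ on the sample and at least $2t$ on a set of probability $q$. Choose it after seeing only the $w_\ell$ with $\ell\notin B$. The other points all fall in that set with probability $q^{|B|}$, so on average at least $\sum_Bq^{|B|}=(1+q)^m$ sets are clean. On the other hand, a class of small Rademacher complexity has few clean sets, by \eqref{sauer}.

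\begin{lem}\label{lem:level}
Let $\G$ contain the zero function and satisfy $\Rm(\G)\le R/\sqrt m$. Draw $w_1,\dots,w_m$ independently from $p_w$, and for $t>0$ define
\[
Q(t)=\sup\big\{p_w(g\ge2t)\colon\ g\in\G,\ \ g(w_\ell)\le t\text{ for all }\ell\in[m]\big\}.
\]
Then $\E\big[(1+Q(t))^m\big]\le(m+1)^{16R^2/t^2}$.
\end{lem}

\subsection{Bound for Random Feature SVGD}\label{sec:main}

Lemma~\ref{lem:level} bounds the tail at level $t$ by roughly $R^2\log m/(mt^2)$. A second moment is the integral of the tail against $t\,dt$, and this integral costs one more logarithm. The hypotheses below are those of \citet{lw18}.

\begin{ass}\label{ass}
1) The parameters $w_1,\dots,w_m$ are drawn independently from $p_w$, and the particles $X^*\in\X^n$ satisfy $|g_{X^*,j}(w_\ell)|\le\epsilon_j/\sqrt m$ for all $j\in[d]$ and $\ell\in[m]$.

2) For each $j$, we have $|\St_{x^j}\phi(x,w)|\le M_j$ on $\X\times\W$.

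3) For each $j$, the class $\F_j=\{w\mapsto\St_{x^j}\phi(x,w)\colon x\in\X\}$ has $\Rm(\F_j)\le R_j/\sqrt m$.

\noindent We write $\epsilon^2=\sum_j\epsilon_j^2$, $M^2=\sum_jM_j^2$ and $R^2=\sum_jR_j^2$, all of which are finite.
\end{ass}

\begin{thm}\label{thm:main}
Let $m\ge2$ and $0<\delta<1$. Under Assumption~\ref{ass}, with probability at least $1-\delta$,
\begin{equation}\label{new}
\D_k^2(\hat\mu_{X^*}\,\|\,p)\le\frac1m\Big[4\epsilon^2+4M^2+128R^2\log m\,\log_2(m+1)+8M^2\log_2(1/\delta)\Big].
\end{equation}
In particular, with $C^2=4+384R^2+12M^2$,
\begin{equation}\label{short}
\D_k(\hat\mu_{X^*}\,\|\,p)\le\frac C{\sqrt m}\Big[\epsilon^2+\log^2m+\log(1/\delta)\Big]^{1/2}.
\end{equation}
One event of probability at least $1-\delta$ serves for all $X^*$ and all tolerances $\epsilon_j$.
\end{thm}

\paragraph{Remark}
Since $\log^2m\le(\log^3m)/\log2$, the bound \eqref{short} implies \eqref{old}, with a constant that depends only on $R$ and $M$. The condition $m\ge2$ is implicit in \eqref{old}, which fails for $m=1$ (see Appendix~\ref{app:lower}). We combine the coordinates by Jensen's inequality, so the term $\log d$ that a union bound would introduce does not appear.

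\subsection{Limits of the Bound}\label{sec:lower}

The first example below shows that some logarithm is needed in Theorem~\ref{thm:main}. The second shows that the supremum over $\nu$ in \eqref{rad} cannot be replaced by the choice $\nu=p_w$.

\begin{pro}\label{pro:lower}
Let $p$ be uniform on $[0,1]$ and let $n$ be arbitrary. For each statement below there are features, depending on $m$ and with $M=1$, for which it holds.

1) Assumption~\ref{ass}.3 holds with $R=1$. With probability tending to one as $m\to\infty$, some fixed point with $\epsilon=0$ has $\D_k^2(\hat\mu_{X^*}\,\|\,p)\ge(1-o(1))(\log m)/(2m)$.

2) Let $m=s^2/2$ with $s$ even. The Rademacher complexity under $\nu=p_w$ is at most $2/\sqrt N$ at every sample size $N$. Yet there is always a fixed point with $\epsilon=0$ and $\D_k^2(\hat\mu_{X^*}\,\|\,p)\ge1/\sqrt{8m}$.
\end{pro}

\section{Conclusion}

The random feature guarantee for SVGD follows from one double count and one integral. The argument uses only that the particles match each sampled feature, so it applies to any algorithm that solves these equations. Under Assumption~\ref{ass} with $\epsilon=0$, the worst-case squared discrepancy lies between the orders $(\log m)/m$ and $(\log^2m)/m$. We leave the exact order open.

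\appendix

\section{Proof of Lemma~\ref{lem:level}}

\begin{proof}
Let $\B$ be the random family of clean sets defined by \eqref{clean}. We bound its size from both sides.

\emph{Lower bound.}
Fix $B\subseteq[m]$. Define $Q_B$ like $Q(t)$, but require $g(w_\ell)\le t$ only for $\ell\notin B$. Then $Q_B\ge Q(t)$, and $Q_B$ depends only on $(w_\ell)_{\ell\notin B}$. Condition on these points. Each $g$ allowed in the supremum $Q_B$ satisfies \eqref{clean} with conditional probability $p_w(g\ge2t)^{|B|}$, where $0^0=1$. At least one $g$ is allowed, since $0\in\G$. Hence $B$ is clean with conditional probability at least $Q_B^{|B|}$. Taking expectations and summing over $B$ gives
\[
\E|\B|\ \ge\ \E\sum_{B\subseteq[m]}Q(t)^{|B|}\ =\ \E\big[(1+Q(t))^m\big].
\]

\emph{Upper bound.}
Fix the sample, and suppose that $\B$ shatters a set $I$ of size $v\ge1$. By \eqref{sauer}, it suffices to show that $v\le16R^2/t^2$. This is the standard comparison between shattering and Rademacher complexity. Draw uniform indices $i_1,\dots,i_m\in I$ and uniform signs $\sigma_1,\dots,\sigma_m$, all independently, and put $S_i=\sum_{\ell\colon i_\ell=i}\sigma_\ell$. With $r=m/v\ge1$, we have $\E S_i^2=r$ and $\E S_i^4\le r+3r^2\le4r^2$. H\"older's inequality gives
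\[
\E|S_i|\ge(\E S_i^2)^{3/2}(\E S_i^4)^{-1/2}\ge\sqrt r/2.
\]
For each outcome, choose two clean sets that meet $I$ in $\{i\colon S_i>0\}$ and $\{i\colon S_i\le0\}$, respectively. Let $g$ and $g'$ be the corresponding functions in \eqref{clean}. Then
\[
t\sum_{i\in I}|S_i|\ \le\ \sum_{i\in I}S_i\big(g(w_i)-g'(w_i)\big)\ \le\ 2\sup_{h\in\G}\Big|\sum_{\ell=1}^m\sigma_\ell\,h(w_{i_\ell})\Big|.
\]
Taking expectations yields $t\sqrt{mv}/2\le2m\Rm(\G)\le2R\sqrt m$, that is, $v\le16R^2/t^2$.
\end{proof}

\subsection{Sauer--Shelah Lemma}\label{app:sauer}

For completeness we recall the usual proof of \eqref{sauer}, through the stronger statement of \citet{pajor85} that $\B$ shatters at least $|\B|$ sets. This suffices because $[m]$ has at most $(m+1)^V$ subsets of size at most $V$.

\begin{proof}
Use induction on $|\B|$, the case $|\B|\le1$ being clear. Pick an element $i$ that lies in some but not all members of $\B$, and split $\B$ into two parts accordingly. A set $I$ shattered by either part omits $i$ and is shattered by $\B$. If both parts shatter $I$, then $\B$ also shatters $I\cup\{i\}$. So the number of sets shattered by $\B$ is at least the sum of the numbers for the two parts.
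\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Coordinates with $M_j=0$ contribute nothing to \eqref{ksd}, so assume that every $M_j>0$. Let $\G_j=\{0\}\cup\{\pm g_{X,j}\colon X\in\X^n\}$. Each $g_{X,j}$ is an average of members of $\F_j$, so the triangle inequality gives $|g_{X,j}|\le M_j$ and $\Rm(\G_j)\le R_j/\sqrt m$. Let $Q_j(t)$ be the variable of Lemma~\ref{lem:level} for $\G_j$. Since $2^q\le1+q$ on $[0,1]$, the lemma gives
\[
\E\,2^{Y_j(t)}\le1,\qquad\text{where}\quad Y_j(t)=mQ_j(t)-\frac{16R_j^2}{t^2}\log_2(m+1).
\]
Let $\bar Y$ be the weighted average of $Y_j(t)$ over $j\in[d]$ and $t\in T_j=[M_j/\sqrt m,\,M_j]$, with weight $t\,dt$. Jensen's inequality gives $\E\,2^{\bar Y}\le1$, so by Markov's inequality $\bar Y\le\log_2(1/\delta)$ with probability at least $1-\delta$. The total weight is at most $M^2/2$, and $\int_{T_j}dt/t=\frac12\log m$. On this event, therefore,
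\begin{equation}\label{event}
m\sum_{j=1}^d\int_{T_j}Q_j(t)\,t\,dt\ \le\ 8R^2\log m\,\log_2(m+1)+\frac{M^2}2\log_2(1/\delta).
\end{equation}

Now let $X^*$ satisfy Assumption~\ref{ass}.1. Put $g=g_{X^*,j}$ and $\tau_j=\max(\epsilon_j,M_j)/\sqrt m$. For $t\ge\tau_j$, both $g$ and $-g$ are at most $t$ on the sample, so $p_w(|g|\ge2t)\le2Q_j(t)$. This probability vanishes for $t>M_j$, and we bound it by one for $t<\tau_j$. Hence
\[
\E_{w\sim p_w}[g(w)^2]=\int_0^\infty8t\;p_w(|g|\ge2t)\,dt\ \le\ \frac{4(\epsilon_j^2+M_j^2)}m+16\int_{T_j}Q_j(t)\,t\,dt.
\]
Summing over $j$ and using \eqref{ksd} and \eqref{event} proves \eqref{new}. The bound \eqref{short} follows because $8/\log2\le12$ and, for $m\ge2$, we have $\log_2(m+1)\le3\log m$ and $4\le9\log^2m$.
\end{proof}

\section{Proof of Proposition~\ref{pro:lower}}\label{app:lower}

\begin{proof}
Here $d=1$ and $\St_x=\partial_x$. Let $p_w$ be uniform on a finite set $\W$, and let $\mathcal A$ be a family of subsets of $\W$. Choose smooth functions $\psi_A$, $A\in\mathcal A$, with disjoint supports in $(0,1)$, such that $|\psi_A'|\le1$ everywhere and $\psi_A'=1$ on some interval $J_A$. Set
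\[
\phi(x,w)=\sum_{A\in\mathcal A}\mathbf 1_A(w)\,\psi_A(x).
\]
Every member of $\F_1$ has the form $c\mathbf 1_A$ with $|c|\le1$. If all particles lie in $J_A$, then $g_{X,1}=\mathbf 1_A$. So whenever the sample misses $A$, these particles form a fixed point with $\epsilon=0$ and $\D_k^2=p_w(A)$. For a signed sample $(\sigma_\ell,u_\ell)_{\ell\le N}$, write $Z_u=\sum_{\ell\colon u_\ell=u}\sigma_\ell$.

1) Let $|\W|=K=\lceil2m/\log m\rceil$ and let $\mathcal A$ consist of the singletons. For every $\nu$, we have $\E\max_u|Z_u|\le(\E\sum_uZ_u^2)^{1/2}=\sqrt N$, so we may take $R=1$. The number of points missed by $w_1,\dots,w_m$ has mean $K(1-1/K)^m=m^{1/2+o(1)}$. Its variance is at most its mean, because $(1-2/K)^m\le(1-1/K)^{2m}$. By Chebyshev's inequality some point is missed with probability tending to one, and this gives $\D_k^2=1/K$. (With $m=1$ and $K=2$, the same construction always gives $\D_k^2=1/2$, whereas the right side of \eqref{old} tends to zero as $\delta\to1$.)

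2) Let $\W$ consist of $s$ blocks of $s$ points, and let $\mathcal A$ consist of all sets contained in a single block. Take $\nu=p_w$ and put $U_b=\sum_{u\in b}|Z_u|$ for each block $b$. Since $\E Z_u^2=N/s^2$, we have $\E U_b\le\sqrt N$. The Efron--Stein inequality \citep[Theorem~3.1]{blm13} states that a function $U$ of independent variables satisfies $\operatorname{Var}U\le\sum_\ell\E(U-U^{(\ell)})^2$ whenever $U^{(\ell)}$ does not depend on the $\ell$-th variable. Deleting $(\sigma_\ell,u_\ell)$ changes $U_b$ by at most $\mathbf 1\{u_\ell\in b\}$, so $\operatorname{Var}U_b\le N/s$. Consequently
\[
\E\sup_{f\in\F_1}\Big|\sum_{\ell=1}^N\sigma_\ell f(u_\ell)\Big|\le\E\max_bU_b\le\sqrt N+\Big(\sum_b\operatorname{Var}U_b\Big)^{1/2}\le2\sqrt N.
\]
A sample of size $m=s^2/2$ misses at least half of $\W$, and hence at least $s/2$ points of some block. Taking $A$ to be the set of these points gives $\D_k^2\ge1/(2s)=1/\sqrt{8m}$.
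\end{proof}

\paragraph{Remark}
These kernels have finite rank, but the examples do not rely on it. Add the features $2^{-i}x^i(1-x)$, $i\ge1$, with positive probabilities of arbitrarily small sum. Their span is dense in the continuous functions vanishing at $0$ and $1$, so the kernel becomes universal on $(0,1)$. Their derivatives are bounded by $2^{-i}$, so $M$ is unchanged and the Rademacher constant grows by at most one. The probabilities and discrepancies above change by arbitrarily small amounts.

\end{document}
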